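# Lower bounds on the number of constraints in linear SDP reformulations of convex quadratic SDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic semidefinite program (QSDP) with $m$ linear constraints and a quadratic term $\frac12X\bullet\mathcal Q(X)$ of rank $p$ can be rewritten as a linear SDP with $m+p+1$ equality constraints. We ask whether fewer suffice when the linear SDP may use matrices of any order. We consider exact reformulations in which the cost matrix enters only the objective, and we treat QSDPs over the $n\times n$ correlation matrices, so that $m=n$. If $\mathcal Q(X)=UXU$ with $U\succ0$, the least number of constraints lies between $n-4n^{2/3}$ and $2n+1$. For almost every $\mathcal Q$ of rank $p$ it is $\Theta(n+p)$, so the usual reformulation is optimal up to a constant factor. For $\mathcal Q(X)=U\circ X$ it is $\Theta(n^2)$ for almost every nonnegative weight matrix $U$. It is also $\Theta(n^2)$ when the weights are 2 on a principal block of order $\lfloor n/2\rfloor$ and 1 elsewhere, although $\mathcal Q$ is then a sum of only two symmetrized Kronecker products. As a consequence we obtain explicit spectrahedral shadows for which every description, of whatever order, has $\Omega(n^2)$ auxiliary variables.

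## 1 Introduction

This paper concerns the problem

$$
(QSDP)\qquad \min_{X\in\mathcal F}\ \tfrac12X\bullet\mathcal Q(X)+C\bullet X,\qquad \mathcal F=\{X\in\mathcal S^n:\ \mathcal A(X)=b,\ X\succeq0\}. \tag{1}
$$

Here $\mathcal S^n$ is the space of real symmetric matrices of order $n$ with the trace inner product $\bullet$. The map $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear, and the operator $\mathcal Q$ is self-adjoint and positive semidefinite.

Our notation follows Toh [19]. We put $\bar n=n(n+1)/2$, write $U\circledast U$ for the operator $X\mapsto UXU$, and write $\circ$ for the Hadamard product. A superscript $T$ denotes a transpose or an adjoint. "Almost every" refers to Lebesgue measure. Asymptotic statements are for $n\to\infty$, with absolute implied constants.

The main example of (1) is the weighted nearest correlation matrix problem of Higham [10], in which $\mathcal F$ is defined by $\mathrm{diag}(X)=e$, the vector of ones. For $\mathcal Q=U\circledast U$, Toh, Tütüncü and Todd [20] compute interior-point directions from a system of order $m$. For other operators, notably $\mathcal Q(X)=U\circ X$, Toh [19] preconditions an augmented system of order $m+\bar n$.

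The case for such special methods rests on an observation in the introduction of [19]. A Cholesky factorization of $\mathcal Q$ turns (1) into a linear conic program, but it adds $p=\mathrm{rank}\,\mathcal Q$ constraints. The Schur complement matrix has one row per constraint, so it becomes too large to factorize. This observation concerns one particular reformulation. We ask whether another one could avoid the extra constraints.

**Definition 1.1.** *A linear reformulation of $(\mathcal A,b,\mathcal Q)$ with $k$ constraints consists of an integer $\hat n$, a linear map $\pi:\mathcal S^{\hat n}\to\mathcal S^n$, a matrix $\hat C\in\mathcal S^{\hat n}$ and a set*

$$\hat{\mathcal F}=\{Y\in\mathcal S^{\hat n}:\ \hat A_j\bullet Y=\hat b_j\ (j=1,\dots,k),\ Y\succeq0\},$$

*such that $\pi(\hat{\mathcal F})=\mathcal F$ and*

$$\min\{\hat C\bullet Y:\ Y\in\hat{\mathcal F},\ \pi(Y)=X\}=\tfrac12X\bullet\mathcal Q(X)\qquad\text{for all }X\in\mathcal F,$$

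*the minimum being attained.*

For every $C$, problem (1) is then solved by minimizing $(\hat C+\pi^T(C))\bullet Y$ over $\hat{\mathcal F}$. The order $\hat n$ is unrestricted.

The definition covers all semidefinite-quadratic-linear programs in standard form, with no change in $k$. Several blocks can be placed on the diagonal of one matrix whose other entries are ignored. A free variable is a difference of two blocks of order one. A second-order cone is the image of a semidefinite cone under $Y\mapsto(\mathrm{tr}\,Y,2Y_{12},2Y_{13},\dots)$.

Earlier lower bounds for semidefinite representations concern the order $\hat n$; see [6, 8, 11, 12, 13] and the survey [5]. Results valid for all orders are of two kinds. Some show that a set needs at least one auxiliary variable [9, 14], and others show that it has no representation at all [18]. We know of no earlier bound on the number of constraints, or dually of auxiliary variables, that applies to a representable set, holds for all orders, and grows with the dimension. Polyhedral arguments cannot supply one, since a polytope is the image of a simplex and so needs a single constraint. For the same reason, when $\mathcal F$ is compact, (1) can be approximated to any accuracy with one constraint.

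We determine the order of magnitude of the least $k$ for four classes of operators on the correlation matrices. The results are in Table 1.

*Table 1: The least number of constraints in a linear reformulation when $\mathcal F$ is the set of $n\times n$ correlation matrices. In the last row, $P$ is a coordinate projection of rank $l\le n/2$.*

| Operator $\mathcal Q$ | Lower bound | Upper bound |
|---|---|---|
| $U\circledast U$ with $U\succ0$ | $n-4n^{2/3}$ | $2n+1$ |
| almost every $\mathcal Q$ of rank $p$ | $\Omega(n+p)$ | $n+p+1$ |
| $X\mapsto U\circ X$, almost every nonnegative $U$ | $n^2/544-O(n)$ | $n+\bar n+1$ |
| $I+\alpha P\circledast P$ with $\alpha>0$ | $\Omega(n+l^2)$ | $2n+\bar l+1$ |

The first lower bound holds for every $\mathcal Q$. It includes $\mathcal Q=0$, which is the Max-Cut relaxation. The third row applies with probability one to the random weights in the experiments of [19]. The first and last rows show that a second Kronecker term can raise the number of constraints from $\Theta(n)$ to $\Theta(n^2)$. Thus the division of [19, 20] into Kronecker and general operators persists when matrices of unlimited order are allowed.

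The lower bounds are our main contribution. As in [8, 18], we factorize the lifted matrix, and as in [18] we choose the factor semialgebraically and argue near a smooth point. We then differentiate the complementarity condition along the feasible matrices $VV^T$ of rank $r$. Under a mild rank condition on $V$, the third-order terms force the cubic form

$$\phi_V(Z)=\mathcal Q(ZV^T+VZ^T)\bullet ZZ^T,\qquad Z\in\mathbb R^{n\times r}, \tag{2}$$

to vanish on a subspace of codimension at most $2k+m+4r^2$. The order $\hat n$ does not appear in this bound.

Section 2 gives the upper bounds. Section 3 derives the differential identities, and Section 4 turns them into vanishing theorems. These three sections allow general constraints $\mathcal A$. Section 5 treats correlation matrices, and Section 6 lists what remains open.

## 2 Reformulations with few constraints

Part (a) below is the usual Cholesky reformulation. Part (b) adapts the description of eigenvalue sums by exterior powers, due to Sanyal, Sottile and Sturmfels [16]; see also [15] and the majorization constructions in [2].

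**Proposition 2.1.** *Let $\mathcal R:\mathcal S^n\to\mathbb R^p$ be linear.*

*(a) If $\mathcal Q=\mathcal R^T\mathcal R$, there is a linear reformulation with $m+p+1$ constraints.*

*(b) If $\mathcal Q=U\circledast U+\mathcal R^T\mathcal R$ with $U\succ0$, there is one with $m+n+p+1$ constraints. The case $p=0$ is allowed.*

*Proof.* Both parts use the identity

$$\|w\|_2^2=\min\left\{\mathrm{tr}\,T:\ \begin{bmatrix}1&w^T\\ w&T\end{bmatrix}\succeq0\right\}. \tag{3}$$

It costs one constraint for the corner entry and one for each prescribed entry of $w$. For (a), keep $X$ as a block and prescribe $w=\mathcal R(X)$.

For (b), let $K^{[j]}$ be the $j$th additive compound of $K\in\mathcal S^n$. It acts on $\bigwedge^j\mathbb R^n$, and its eigenvalues are the sums of $j$ eigenvalues of $K$. Let $\pi_j$ be the adjoint of $K\mapsto K^{[j]}$. Introduce a block $Y_j\succeq0$ on $\bigwedge^j\mathbb R^n$ for each $j=1,\dots,n$, and put

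$$\tilde X=\sum_j\pi_j(Y_j),\qquad X=U^{-1/2}\tilde XU^{-1/2},\qquad u_i=\sum_{j\ge i}\mathrm{tr}\,Y_j .$$

Since $K\succeq0$ implies $K^{[j]}\succeq0$, we have $\tilde X\succeq0$. If $\lambda_1\ge\dots\ge\lambda_n$ are its eigenvalues, then

$$\|\tilde X\|_F^2=\sum_jY_j\bullet\tilde X^{[j]}\le\sum_j(\mathrm{tr}\,Y_j)(\lambda_1+\dots+\lambda_j)=u^T\lambda\le\|u\|_2\|\tilde X\|_F .$$

Hence $X\bullet UXU=\|\tilde X\|_F^2\le\|u\|_2^2$.

Conversely, let $\tilde X\succeq0$ be given, with orthonormal eigenvectors $x_1,\dots,x_n$. Put $\omega_j=x_1\wedge\dots\wedge x_j$, $\lambda_{n+1}=0$ and $Y_j=(\lambda_j-\lambda_{j+1})\omega_j\omega_j^T$. Since $\pi_j(\omega_j\omega_j^T)=\sum_{i\le j}x_ix_i^T$, these blocks reproduce $\tilde X$ and give $u=\lambda$. It remains to impose $\mathcal A(X)=b$ and to apply (3) with $w=[u;\mathcal R(X)]$. ∎

The matrices in (b) have order at least $2^n$, so this is not a practical formulation. It shows what a lower bound valid for all orders has to exclude.

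## 3 Derivatives of a linear reformulation

Throughout Sections 3 and 4 we fix a linear reformulation with $k$ constraints, subject to the following assumption.

**Assumption A1.** The set $\hat{\mathcal F}$ contains a positive definite matrix.

This loses no generality. We may restrict all matrices to the range of an element of $\hat{\mathcal F}$ of maximal rank, which does not change $k$.

For $V,Z\in\mathbb R^{n\times r}$ put $h=h(Z)=ZV^T+VZ^T$. Let $\mathcal M_r$ be the set of $V$ of rank $r$ such that $\mathcal A(VV^T)=b$ and $Z\mapsto\mathcal A(h(Z))$ is surjective. The last condition is primal nondegeneracy of $X=VV^T$ in the sense of [1]. The set $\mathcal M_r$ is a semialgebraic manifold. Its tangent space

$$\mathcal T_V=\{Z:\ \mathcal A(h(Z))=0\}$$

has codimension $m$ and depends continuously on $V$. We write $\Pi=I-V(V^TV)^{-1}V^T$.

**Lemma 3.1.** *On an open dense subset of $\mathcal M_r$ there are $C^3$ functions $W\in\mathbb R^{\hat n\times\hat n}$, $y\in\mathbb R^k$ and $\Gamma_1,\dots,\Gamma_k\in\mathcal S^n$ of $V$ with the following properties. The matrix $Y=WW^T$ attains the minimum in Definition 1.1 for $X=VV^T$, and*

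$$\Big(\hat C-\pi^T(\mathcal Q(X))-\sum_jy_j\hat A_j\Big)W=0, \tag{4}$$

$$\Big(\pi^T(\Pi S\Pi)-\sum_j(\Gamma_j\bullet S)\hat A_j\Big)W=0\qquad\text{for all }S\in\mathcal S^n. \tag{5}$$

*Proof.* Fix $V$, a minimizer $Y$, and $W=Y^{1/2}$. Suppose $S\succeq0$ and $SV=0$, and take $C=S-\mathcal Q(X)$. Up to a constant, the objective of (1) at $X'$ is

$$\tfrac12(X'-X)\bullet\mathcal Q(X'-X)+S\bullet X',$$

so $X$ is optimal. Therefore $Y$ minimizes $(\hat C+\pi^T(C))\bullet Y'$ over $Y'\in\hat{\mathcal F}$. By Assumption A1 the dual optimum is attained with zero gap, and complementary slackness gives

$$\big(\hat C-\pi^T(\mathcal Q(X))+\pi^T(S)\big)W\in\mathrm{span}\{\hat A_1W,\dots,\hat A_kW\}.$$

The choice $S=0$ gives (4). Subtracting, we see that $\pi^T(S)W$ lies in the same span. The matrices $S$ considered span $\Pi\mathcal S^n\Pi$, so (5) holds for suitable $\Gamma_j$.

The required conditions on $(V,W,y,\Gamma)$ are semialgebraic. Hence $W,y,\Gamma$ can be chosen as semialgebraic functions of $V$. Such functions are $C^3$ outside a closed nowhere dense set [4]. ∎

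We call the points of this open dense set *regular*. Dots denote derivatives along a curve.

**Lemma 3.2.** *Let $L(t)$ and $W(t)$ be $C^3$ curves with $L$ symmetric and $LW=0$, and let $Y=WW^T$. Then*

$$2L\bullet\dot W\dot W^T=L\bullet\ddot Y,\qquad 6\dot L\bullet\dot W\dot W^T=3\dot L\bullet\ddot Y+L\bullet\dddot Y. \tag{6}$$

*Proof.* The first identity follows by expanding $\ddot Y$ and using $LW=0$. Put $\beta=\mathrm{tr}(\ddot W^TL\dot W)$. Since $\dot LW=-L\dot W$, we have $\dot L\bullet\ddot Y=2\dot L\bullet\dot W\dot W^T-2\beta$. Also $L\bullet\dddot Y=6\beta$. Eliminating $\beta$ gives the second identity. ∎

Fix a regular $V$. For $Z\in\mathcal T_V$, let $\dot W,\dot y,\dot\Gamma_j$ be the derivatives in the direction $Z$. They are linear in $Z$. Define

$$\eta_j(Z)=\hat A_j\bullet\dot W\dot W^T,\qquad \Xi(Z)=\pi(\dot W\dot W^T)-ZZ^T,\qquad F(Z)=\Pi\,\Xi(Z)\,V(V^TV)^{-1}.$$

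These three maps are quadratic in $Z$. We also put $H=\Pi Z$ and $B_j(Z)=-\Pi\dot\Gamma_j\Pi$. Splitting $\Xi$ into blocks gives

$$\Xi=\Pi\Xi\Pi+FV^T+VF^T+VAV^T\qquad\text{for some }A=A(Z)\in\mathcal S^r. \tag{7}$$

**Proposition 3.1.** *There are vectors $a_1,\dots,a_k\in\mathbb R^m$ such that, for all $Z\in\mathcal T_V$,*

$$\Pi\,\Xi\,\Pi=\sum_j\eta_j(Z)\,\Pi\Gamma_j\Pi, \tag{8}$$

$$HF^T+FH^T=\sum_j\eta_j(Z)B_j(Z), \tag{9}$$

$$\mathcal Q(h)\bullet(ZZ^T+\Xi)=-\sum_j\eta_j(Z)\,\dot y_j, \tag{10}$$

$$\mathcal A(ZZ^T+\Xi)=\sum_j\eta_j(Z)\,a_j. \tag{11}$$

*Proof.* Take a smooth curve $V(t)$ in $\mathcal M_r$ through $V$ with velocity $Z$. Along it, $\hat A_j\bullet Y$ is constant, $\pi(Y)=X$, and $\hat C\bullet Y=\frac12X\bullet\mathcal Q(X)$.

Fix $S\in\mathcal S^n$ with $SV=0$, and put $S(t)=\Pi(t)S\Pi(t)$. Let

$$L(t)=\pi^T(S(t))-\sum_j(\Gamma_j(t)\bullet S)\hat A_j .$$

Lemma 3.2 applies to the pair $(L,W)$ by (5), and it also applies to the pair $(S(t),V(t))$. The right-hand sides of (6) are the same for the two pairs, because $\hat A_j\bullet Y$ is constant and $\pi(Y)=X$. Equating the left-hand sides at $t=0$ gives

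$$S\bullet\Xi=\sum_j(\Gamma_j\bullet S)\eta_j,\qquad \dot S\bullet\Xi=\sum_j(\dot\Gamma_j\bullet S)\eta_j .$$

The first equation, for all such $S$, is (8). Differentiating $\Pi$ gives

$$\dot S=-SZ(V^TV)^{-1}V^T-V(V^TV)^{-1}Z^TS .$$

Hence $\dot S\bullet\Xi=-S\bullet(HF^T+FH^T)$, and the second equation is (9).

Next let $L$ be the matrix multiplying $W$ in (4). Then $\dot L\bullet\ddot Y=-\mathcal Q(\dot X)\bullet\ddot X$, and

$$L\bullet\dddot Y=\frac{d^3}{dt^3}\Big(\tfrac12X\bullet\mathcal Q(X)\Big)-\mathcal Q(X)\bullet\dddot X=3\,\mathcal Q(\dot X)\bullet\ddot X .$$

By (6), $\dot L\bullet\dot W\dot W^T=0$. Since $\dot X=h$, this is (10).

Finally, $\mathcal A\pi$ is constant on $\hat{\mathcal F}$. By Assumption A1 it vanishes on the common null space of the forms $Y\mapsto\hat A_j\bullet Y$. Thus $\mathcal A\pi(Y)=\sum_j(\hat A_j\bullet Y)a_j$ for some vectors $a_j$, which gives (11). ∎

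## 4 Vanishing of the cubic form $\phi_V$

Identity (10) expresses $\phi_V$ through the $k$ quadratic forms $\eta_j$ and the unknown map $\Xi$. The task is to control $\Xi$, and (9) does this.

We write $F(\cdot,\cdot)$ and $\eta_j(\cdot,\cdot)$ for the symmetric bilinear maps associated with $F$ and $\eta_j$, and $\eta=(\eta_1,\dots,\eta_k)$. Polarizing (9) gives

$$\sum_{\rm cyc}\Big(\Pi Z_1F(Z_2,Z_3)^T+F(Z_2,Z_3)(\Pi Z_1)^T\Big)=\sum_{\rm cyc}\sum_j\eta_j(Z_2,Z_3)B_j(Z_1), \tag{12}$$

where the sums run over the cyclic permutations of $Z_1,Z_2,Z_3\in\mathcal T_V$.

For two matrix functions on a subspace of $\mathcal T_V$, the symbol $\equiv$ means that they differ by $\sum_j\eta_j(Z)D_j$, with matrices $D_j$ independent of $Z$.

**Lemma 4.1.** *Let $V$ be regular and $G\in\mathcal T_V$. Suppose $\Pi G=EM$, where $M\in\mathbb R^{r\times r}$ and $E\in\mathbb R^{n\times r}$ satisfies $E^TE=I$ and $E^TV=0$. Put $\Lambda_G(Z)=-2F(G,Z)^TE$. On the subspace of $\mathcal T_V$ defined by $E^TZ=0$ and $\eta(G,Z)=0$,*

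$$(I-EE^T)F(Z)M^T\equiv H\Lambda_G(Z).$$

*Proof.* Apply (12) to $(G,Z,Z)$ and multiply on the right by $E$. Since $H^TE=0$ and $\eta(G,Z)=0$, the result is

$$EMF(Z)^TE+F(Z)M^T+2HF(G,Z)^TE=\sum_j\eta_j(Z)B_j(G)E .$$

Now multiply on the left by $I-EE^T$. ∎

### 4.1 One auxiliary direction

**Assumption A2.** There is $G\in\mathcal T_V$ such that $[V,G]$ has rank $2r$.

This is an open condition on $V\in\mathcal M_r$.

**Lemma 4.2.** *Let $V$ be regular and satisfy Assumption A2. There are a subspace $\mathcal Z\subset\mathcal T_V$ of codimension at most $k+2r^2$, a subspace $\mathcal J\subset\mathcal S^n$ of dimension at most $2r^2$, and matrices $D_j\in\mathcal S^n$ such that*

$$\Xi(Z)-\sum_j\eta_j(Z)D_j\in\mathcal J\qquad\text{for all }Z\in\mathcal Z.$$

*Proof.* The matrix $\Pi G$ has rank $r$, so Lemma 4.1 applies with $M$ invertible. Define $\mathcal Z$ by $E^TZ=0$, $\eta(G,Z)=0$ and $\Lambda_G(Z)=0$. On $\mathcal Z$ we have $F\equiv EE^TF$. By (7) and (8), we may take

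$$\mathcal J=\{VAV^T+EA'V^T+VA'^TE^T:\ A\in\mathcal S^r,\ A'\in\mathbb R^{r\times r}\}.\qquad ∎$$

**Theorem 4.1.** *Suppose $(\mathcal A,b,\mathcal Q)$ has a linear reformulation with $k$ constraints, and let $V\in\mathcal M_r$ satisfy Assumption A2. Then $\phi_V$ vanishes on a subspace of $\mathbb R^{n\times r}$ of codimension at most $2k+m+4r^2$.*

*Proof.* First let $V$ be regular. By (10) and Lemma 4.2, each $Z\in\mathcal Z$ satisfies

$$\phi_V(Z)=-\mathcal Q(h)\bullet J-\sum_j\eta_j(Z)\big(\dot y_j+\mathcal Q(h)\bullet D_j\big)$$

for some $J\in\mathcal J$. Require that $\mathcal Q(h)$ be orthogonal to $\mathcal J$ and that the $k$ expressions in parentheses vanish. These are at most $2r^2+k$ linear conditions on $Z$. The total codimension is at most $m+(k+2r^2)+(2r^2+k)$.

A general $V$ is a limit of regular points satisfying Assumption A2. By compactness of the Grassmannian, a subsequence of the corresponding subspaces converges. The form $\phi_V$ vanishes on the limit. ∎

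**Remark 4.1.** If $V^TZ=0$, then $h$ lies in the off-diagonal block determined by the range of $X$, and $ZZ^T$ lies in the block determined by its null space. On such $Z$, the form $\phi_V$ depends only on the block $\widetilde{\mathcal Q}_{32}$ of the partition in [19, (17)]. This is one of the blocks that the block diagonal approximations in [19] discard.

### 4.2 Two auxiliary directions

For a sum of two Kronecker products, the term $4r^2$ in Theorem 4.1 is too large. We remove it by keeping $\Lambda_G$ and showing that it can be taken skew-symmetric. We use the theorem of Flanders [7]: a linear space of real $r\times r$ matrices, all of rank at most $\rho$, has dimension at most $\rho r$.

**Theorem 4.2.** *Let $V$ be regular, and suppose that $A\mapsto\mathcal A(VAV^T)$ maps $\mathcal S^r$ onto $\mathbb R^m$. Let $E\in\mathbb R^{n\times2r}$ satisfy $E^TE=I$ and $E^TV=0$. Put*

$$\mathcal H=\{Z\in\mathbb R^{n\times r}:\ E^TZ=0,\ \ [V,E]^T\mathcal Q(h)V=0\}.$$

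*There are a subspace $\mathcal Z\subset\mathcal H$ of codimension at most $4k+m$ and a linear map $\Lambda$ from $\mathcal Z$ to the skew-symmetric $r\times r$ matrices such that*

$$\mathrm{tr}\Big(Z^T\mathcal Q(h)\big(Z+V\Lambda(Z)\big)\Big)=0\qquad\text{for all }Z\in\mathcal Z. \tag{13}$$

*Proof.* Write $E=[E_1,E_2]$ with $r$ columns in each part. By the surjectivity hypothesis, any matrix $E_iM$ can be completed to an element $E_iM+VA$ of $\mathcal T_V$, with $A$ linear in $M$. Choose $G_1\in\mathcal T_V$ with $\Pi G_1=E_1$. Choose also $G_2(M)\in\mathcal T_V$, linear in $M$, with $\Pi G_2(M)=E_2M$.

The matrices $M$ with $\eta(G_1,G_2(M))=0$ form a space of dimension at least $r^2-k$. By Flanders' theorem, one of them satisfies $r\dim\ker M\le k$. Fix this $M$ and put $G_2=G_2(M)$.

Consider the $Z\in\mathcal H\cap\mathcal T_V$ with $\eta(G_1,Z)=\eta(G_2,Z)=0$. Put $\Lambda_i=-2F(G_i,Z)^TE_i$. Lemma 4.1 gives

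$$(I-EE^T)F\equiv H\Lambda_1,\qquad (I-EE^T)FM^T\equiv H\Lambda_2. \tag{14}$$

Apply (12) to $(G_1,G_2,Z)$. Its right-hand side is zero. Multiplying by $E_1^T$ on the left and by $E_2$ on the right leaves

$$F(G_2,Z)^TE_2+E_1^TF(G_1,Z)M^T=0,$$

that is, $\Lambda_2=-\Lambda_1^TM^T$. With $\Sigma=\Lambda_1+\Lambda_1^T$, the relations (14) now give $H\Sigma M^T\equiv0$.

Require in addition that $\Sigma(Z)$ vanish on $\ker M$. This is at most $k$ further linear conditions on $Z$. Then $\Sigma=\Sigma M^T(M^T)^\dagger$, where $\dagger$ is the pseudo-inverse, and so $H\Sigma\equiv0$. Therefore

$$(I-EE^T)F\equiv\tfrac12H\Lambda^T,\qquad\text{where }\Lambda=\Lambda_1^T-\Lambda_1 .$$

Insert this, together with (7) and (8), into (10). Since $[V,E]^T\mathcal Q(h)V=0$, the terms $VAV^T$ and $EE^TF$ contribute nothing, and $H^T\mathcal Q(h)V=Z^T\mathcal Q(h)V$. Hence the left-hand side of (13) equals $\sum_j\eta_j(Z)\ell_j(Z)$ for some linear forms $\ell_j$. We finally require $\ell_1=\dots=\ell_k=0$. The total codimension in $\mathcal H$ is at most $m+2k+k+k$. ∎

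## 5 The nearest correlation matrix problem

From now on $\mathcal A=\mathrm{diag}$ and $b=e$. Let $k^*(\mathcal Q)$ be the least number of constraints in a linear reformulation. In the proofs we fix a reformulation with $k=k^*(\mathcal Q)$.

The manifold $\mathcal M_r$ consists of the matrices of rank $r$ whose rows $v_i$ are unit vectors. The space $\mathcal T_V$ consists of the matrices whose rows satisfy $z_i\perp v_i$.

For $2\le r\le n/2$, let $V^0\in\mathcal M_r$ be obtained by stacking copies of $I_r$, the last one possibly truncated. It satisfies Assumption A2: take $G$ to be a cyclic permutation matrix of order $r$ followed by zero rows.

We shall use the fact that a quadratic form vanishing on a subspace of codimension $\kappa$ has rank at most $2\kappa$.

### 5.1 Arbitrary operators

**Theorem 5.1.** *For every $\mathcal Q\succeq0$ we have $k^*(\mathcal Q)\ge n-4n^{2/3}$. If $\mathcal Q=U\circledast U$ with $U\succ0$, then also $k^*(\mathcal Q)\le2n+1$.*

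*Proof.* The upper bound is Proposition 2.1(b). For the lower bound we may assume $n\ge64$. Put $r=\lfloor n^{1/3}\rfloor$ and $\kappa=k+2r^2$, and take a regular $V$ near $V^0$.

By (11) and Lemma 4.2, the vectors $\mathrm{diag}(ZZ^T)$ with $Z\in\mathcal Z$ lie in a space of dimension at most $\kappa$. Its orthogonal complement contains a vector $w$ with at least $n-\kappa$ nonzero entries. The quadratic form $\sum_iw_i\|z_i\|_2^2$ on $\mathcal T_V$ has rank at least $(r-1)(n-\kappa)$, and it vanishes on $\mathcal Z$. Thus $(r-1)(n-\kappa)\le2\kappa$, which gives

$$k\ge n-\frac{2n}{r+1}-2r^2\ge n-4n^{2/3}.\qquad ∎$$

### 5.2 Generic operators and generic weights

The least codimension of a subspace on which a cubic form vanishes is known as its slice rank. The next lemma is a version of the known fact that matrix multiplication has full slice rank; see [3, 17]. We include a proof.

**Lemma 5.1.** *Let $R_i,S_i,T_i$, for $i=1,\dots,q$, be complex $d\times d$ matrix variables. If $\sum_i\mathrm{tr}(R_iS_iT_i)$ vanishes on a subspace of codimension $\kappa$, then $\kappa\ge qd^2$.*

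*Proof.* Choose real numbers $\alpha_{ia},\beta_{ia},\gamma_{ia}$ that are linearly independent over the rationals. For $t>0$, multiply the $(a,b)$ entries of $R_i$, $S_i$ and $T_i$ by $t^{\alpha_{ia}-\beta_{ib}}$, $t^{\beta_{ia}-\gamma_{ib}}$ and $t^{\gamma_{ia}-\alpha_{ib}}$, respectively. This preserves the cubic form.

All the exponents are distinct. Taking an echelon basis, we see that the scaled subspace converges to a coordinate subspace of codimension $\kappa$ as $t\to0$. The form vanishes on the limit, so each of its $qd^3$ monomials contains one of the $\kappa$ omitted coordinates. Each coordinate occurs in $d$ monomials, so $\kappa d\ge qd^3$. ∎

**Theorem 5.2.** *(a) Let $1\le p\le\bar n$ and $p'=\min\{p,\lfloor n^2/136\rfloor\}$. For almost every linear map $\mathcal R:\mathcal S^n\to\mathbb R^p$,*

$$k^*(\mathcal R^T\mathcal R)\ge\frac{p'}2\Big(1-\frac{68p'}{n^2}\Big)-O(n). \tag{15}$$

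*Consequently $k^*(\mathcal R^T\mathcal R)=\Theta(n+p)$. If $p/n\to\infty$ and $p/n^2\to0$, it lies between $(\frac12-o(1))p$ and $(1+o(1))p$.*

*(b) For almost every $U\in\mathcal S^n$ with nonnegative entries, the operator $\mathcal Q(X)=U\circ X$ satisfies $k^*(\mathcal Q)\ge n^2/544-O(n)$.*

*Proof.* Let $d\ge1$ and $q\ge2$ be integers with $2dq\le n$. Take $r=2d$ and $V=V^0$.

Partition each of the first $q$ diagonal $r\times r$ blocks of an $n\times n$ matrix into four $d\times d$ sub-blocks. Let $U^0$ have ones in the $(1,2)$ and $(2,1)$ sub-blocks of these blocks, and zeros elsewhere. The operator $\mathcal Q^0(X)=U^0\circ X$ is positive semidefinite of rank $qd^2$.

Let $Z$ consist of the $r\times r$ blocks

$$Z_i=\begin{bmatrix}0&T_i^T\\ R_i^T-T_i&S_i\end{bmatrix},\qquad i=1,\dots,q,$$

followed by zero rows. The $i$th diagonal blocks of $h$ and $ZZ^T$ are $Z_i+Z_i^T$ and $Z_iZ_i^T$. Their $(2,1)$ sub-blocks are $R_i^T$ and $S_iT_i$. For $\mathcal Q^0$ we therefore have

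$$\phi_V(Z)=2\sum_i\mathrm{tr}(R_iS_iT_i).$$

By Lemma 5.1, this $\phi_V$ vanishes on no complex subspace of codimension $qd^2-1$.

The complex operators $\mathcal Q$ for which $\phi_V$ does vanish on such a subspace form an algebraic set, because the Grassmannian is a projective variety. Choose a polynomial $f$ that vanishes on this set and has $f(\mathcal Q^0)\ne0$. If $\mathcal Q\succeq0$ and $f(\mathcal Q)\ne0$, then Theorem 4.1 gives

$$2k^*(\mathcal Q)+n+16d^2\ge qd^2. \tag{16}$$

On Hadamard operators, $f$ is a nonzero polynomial in $U$. If $p\ge qd^2$, then $\mathcal Q^0=\mathcal R^T\mathcal R$ for some $\mathcal R$, so $f(\mathcal R^T\mathcal R)$ is a nonzero polynomial in $\mathcal R$. In both cases (16) holds almost everywhere.

We may assume $p'\ge1$. Take $d=\lceil2p'/n\rceil$ and $q=\lfloor p'/d^2\rfloor$. Then $2dq\le n$ and $p'-d^2<qd^2\le p'$, so (16) yields

$$k^*(\mathcal Q)\ge\tfrac12\big(p'-n-17d^2\big).$$

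This inequality is trivially true if $q<2$. Since $d\le2p'/n+1$, it implies (15). The same choice with $p'=\lfloor n^2/136\rfloor$ proves (b).

The right-hand side of (15) is at least $p'/4-O(n)$. The remaining assertions of (a) follow from (15), Theorem 5.1 and Proposition 2.1(a). ∎

### 5.3 A sum of two Kronecker products

Let $P$ be the projection onto the first $l$ coordinates. The operator

$$\mathcal Q(X)=X+\alpha PXP \tag{17}$$

is the Hadamard operator with weight $1+\alpha$ on the leading $l\times l$ block and weight 1 elsewhere.

**Theorem 5.3.** *Let $1\le l\le n/2$, $\alpha\ge-1$ and $\alpha\ne0$. The operator (17) satisfies $k^*(\mathcal Q)\ge l^2/500-O(n)$. If $\alpha>0$, then $k^*(\mathcal Q)=\Theta(n+l^2)$.*

*Proof.* Put $r=\lfloor l/5\rfloor$. We show that

$$k\ge\frac{r(r-1)}{20}-\frac n4. \tag{18}$$

This gives the first assertion. The second then follows from Theorem 5.1 and Proposition 2.1(b). Inequality (18) is trivial if $\bar r<n$, so assume $\bar r\ge n$.

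*Choice of $V$.* Take a regular $V$ with the following properties:

1. $V_1=PV$ and $V_2=(I-P)V$ have rank $r$.
2. The matrices $v_iv_i^T$ are linearly independent.
3. $N=V^TV$ has distinct eigenvalues.

Each property is the nonvanishing of a polynomial on a product of spheres, which is a connected analytic manifold. It therefore suffices to give an example of each. The first is clear. For the second, choose the rows among the $\bar r$ vectors $e_a$ and $(e_a+e_b)/\sqrt2$. For the third, take the rows $(e_a+e_{a+1})/\sqrt2$ for $a<r$ and let the other rows be $e_1$. Then $N$ is an irreducible tridiagonal matrix.

Property 2 is the surjectivity hypothesis of Theorem 4.2. Property 3 implies that the only skew-symmetric matrix commuting with $N$ is zero. Put $N_1=V^TPV$. Choose $E$ as in Theorem 4.2 with $PE=0$, which is possible because $n-l\ge5r$. Let $\mathcal Z$ and $\Lambda$ be given by that theorem, and put $\kappa=4k+n$.

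*Three subspaces of $\mathcal H$.* Define

$$\mathcal H_1=\{Z:\ PZ=Z,\ V^TZ=0\},\qquad \mathcal H_2=\{Z:\ PZ=0,\ [V,E]^TZ=0\}.$$

The columns of an element of $\mathcal H_i$ range freely over a space of dimension $s_i$, where $s_1=l-r\ge4r$ and $s_2=n-l-3r\ge2r$.

A matrix $Z=V_1A_1+V_2A_2$ is determined by $K=V^TZ$ and $T=V^TPZ$, and these two matrices are arbitrary by Property 1. Let $\mathcal H_0$ consist of those $Z$ for which $K$ is skew-symmetric, $T$ is symmetric, and

$$V^T\mathcal Q(h)V=KN-NK+\alpha(TN_1+N_1T)=0. \tag{19}$$

Equation (19) imposes at most $\bar r$ conditions, so $\dim\mathcal H_0\ge r(r-1)/2$. If $T=0$, then (19) and Property 3 give $K=0$. Thus $Z\mapsto T$ is injective on $\mathcal H_0$.

On all three spaces we have $E^TZ=0$ and $V^T\mathcal Q(h)V=0$. Since $PE=0$ and $E^TV=0$, we also have $E^T\mathcal Q(h)V=0$. So the three spaces lie in $\mathcal H$, and $\mathcal Z_i=\mathcal Z\cap\mathcal H_i$ has codimension at most $\kappa$ in $\mathcal H_i$ for $i=0,1,2$.

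*Use of (13).* With $\tilde Z=Z+V\Lambda(Z)$, identity (13) reads

$$\mathrm{tr}\big(Z^TZ\,V^T\tilde Z+Z^TV\,Z^T\tilde Z\big)+\alpha\,\mathrm{tr}\big(Z^TPZ\,V^TP\tilde Z+Z^TPV\,Z^TP\tilde Z\big)=0 .$$

Substitute $Z=tZ_0+Z_i$, where $Z_0\in\mathcal Z_0$, $Z_i\in\mathcal Z_i$ and $i\in\{1,2\}$. Let $K$ and $T$ be the matrices attached to $Z_0$, and put $\Lambda_0=\Lambda(Z_0)$. The columns of $Z_i$ are orthogonal to those of $V_1$ and $V_2$. The coefficient of $t$ is therefore

$$\mathrm{tr}\big(Z_i^TZ_i(K+K^T+N\Lambda_0)\big)+\alpha\,\mathrm{tr}\big(Z_i^TPZ_i(2T+N_1\Lambda_0)\big),$$

and it must vanish. Here $K+K^T=0$. Taking symmetric parts, we obtain $\mathrm{tr}(Z_i\Delta_iZ_i^T)=0$ for all $Z_i\in\mathcal Z_i$, where

$$\Delta_2=N\Lambda_0-\Lambda_0N,\qquad \Delta_1=\Delta_2+\alpha\,(4T+N_1\Lambda_0-\Lambda_0N_1).$$

*Counting dimensions.* The quadratic form $\mathrm{tr}(Z_i\Delta_iZ_i^T)$ on $\mathcal H_i$ has rank $s_i\,\mathrm{rank}\,\Delta_i$. Hence $\mathrm{rank}\,\Delta_i\le2\kappa/s_i$ for every $Z_0\in\mathcal Z_0$. The matrices $\Delta_i$ depend linearly on $Z_0$. By Flanders' theorem, the images of $Z_0\mapsto\Delta_1$ and $Z_0\mapsto\Delta_2$ have dimensions at most $\kappa/2$ and $\kappa$, respectively.

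The joint map $Z_0\mapsto(\Delta_1,\Delta_2)$ is injective. Indeed, $\Delta_2=0$ forces $\Lambda_0=0$, because $\Lambda_0$ is skew-symmetric. Then $\Delta_1=0$ forces $T=0$, because $\alpha\neq0$, and hence $Z_0=0$. It follows that

$$\frac{r(r-1)}2-\kappa\le\dim\mathcal Z_0\le\frac32\kappa .$$

Since $\kappa=4k+n$, this is (18). ∎

### 5.4 Auxiliary variables in linear matrix inequalities

The preceding bounds have a dual form that involves only the optimal value $v(C)$ of (1).

**Proposition 5.1.** *Let $L$ be an affine symmetric matrix function, of any order, such that*

$$\{(C,t):\ t\le v(C)\}=\{(C,t):\ L(C,t,w)\succeq0\text{ for some }w\in\mathbb R^s\}.$$

*Then $s\ge k^*(\mathcal Q)-1$.*

*Proof.* The function $v$ is finite and concave, so the set on the left has interior points. The affine hull of the spectrahedron $\{L\succeq0\}$ therefore projects onto the $(C,t)$-space. It can be parametrized by $(C,t)$ and at most $s$ further variables. Restrict $L$ to this hull and remove its common null space. We may then assume that the spectrahedron has interior points and that $L\succ0$ at each of them [14].

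The interior of the spectrahedron projects onto the interior of the set on the left. Hence $\max\{t:L(C,t,w)\succeq0\}$ is strictly feasible for every $C$. Write

$$L=\hat C+\pi^T(C)-t\hat A_0-\sum_jw_j\hat A_j .$$

By duality, $v(C)$ is the minimum of $\hat C\bullet Y+C\bullet\pi(Y)$ over

$$\hat{\mathcal F}=\{Y\succeq0:\ \hat A_0\bullet Y=1,\ \hat A_j\bullet Y=0\ (j\ge1)\}.$$

Strict feasibility at $C=0$ makes the sublevel sets of $\hat C\bullet Y$ on $\hat{\mathcal F}$ compact. So the function

$$g(X)=\inf\{\hat C\bullet Y:\ Y\in\hat{\mathcal F},\ \pi(Y)=X\}$$

is closed and convex, and the infimum is attained whenever it is finite. Its conjugate is $C\mapsto-v(-C)$. This is also the conjugate of the function equal to $\frac12X\bullet\mathcal Q(X)$ on $\mathcal F$ and to $+\infty$ elsewhere. The two functions therefore coincide, and we have a linear reformulation with at most $s+1$ constraints. ∎

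For example, take (17) with $\alpha=1$ and $l=\lfloor n/2\rfloor$. The hypograph of $v$ is then a spectrahedral shadow, described with $O(n^2)$ auxiliary variables by the dual of the reformulation in Proposition 2.1. By Theorem 5.3, every description of it has at least $n^2/2000-O(n)$ auxiliary variables.

## 6 Conclusion

Over the correlation matrices, and for almost every quadratic term of rank $p$, no exact linear reformulation improves on the $m+p+1$ constraints of the Cholesky reformulation by more than a constant factor. This holds however large its matrices are. A single positive definite Kronecker term needs only $\Theta(n)$ constraints, while two Kronecker terms can already need $\Theta(n^2)$.

These results bound the order of the Schur complement matrix of a reformulated problem. They are not lower bounds on running time, because that matrix may be structured or may be handled iteratively. They do not cover approximate reformulations, or reformulations whose constraints depend on $C$. The constants have not been optimized, and the quadratic bounds are informative only for large $n$.

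Two questions remain open. The first is whether the factor $\frac12$ in Theorem 5.2(a) can be replaced by 1. The second concerns $\mathcal Q=I$, where our reformulation with $2n+1$ constraints has exponential order. We do not know whether $o(n^2)$ constraints can be achieved with matrices of polynomial order.
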